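\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Nonzero Lyapunov Exponents Force Hybrid Limit Cycles\\ for Almost Every Switching Threshold}
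\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of limit cycles in hybrid systems that choose among finitely many jump maps by comparing functions of the state with thresholds. Sampled relay feedback, quantized feedback, and fixed-step computations of hybrid systems lead to models of this kind. Their Poincar\'e maps are discontinuous and can lack periodic orbits even when every branch is a contraction. Suppose that the branches are $C^2$ and independent of the thresholds, and that the tested functions are H\"older continuous. We prove that if each threshold avoids a certain set of Hausdorff dimension zero, then every compactly supported ergodic measure with no zero Lyapunov exponent is a limit of robust hybrid limit cycles. The number of these cycles grows at least at the rate given by the entropy of the measure. This extends Katok's theorem to discontinuous systems of any dimension, with no assumption of invertibility, uniform hyperbolicity, or slow approach to the discontinuities. The main step shows that, at such thresholds, slow approach holds for all hyperbolic measures at once. For the same thresholds, we characterize the precompact solutions that converge to an exponentially stable limit cycle avoiding the discontinuities. We also show that a sampled linear plant with finitely many input values and no pole on the imaginary axis has a limit cycle if and only if it has a bounded solution.
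\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Work}

A basic way to establish a limit cycle is to exhibit a bounded solution with enough stability. Lou, Li, and Sanfelice \cite{LLS} develop this approach for hybrid systems in the framework of \cite{GST}, using Zhukovskii stability, and they call for existence conditions that cover general hybrid systems. Their hypotheses include transversal jumps and a continuous jump map, so that the Poincar\'e map is continuous. Other existence tools include a planar Poincar\'e--Bendixson theorem \cite{CBC} and a Conley index based on a continuous suspension semiflow \cite{RK}.

Continuity is typically lost once the system makes a decision. This happens when a controller selects one of several resets, when a measurement is quantized, and when a guard is checked only at the ticks of a clock. Such systems can be chaotic \cite{HS,GK,GM}, and they can have no periodic solution at all. The issue also arises within \cite{LLS}, which studies perturbations of the level of the guard and numerically computed Poincar\'e maps. The bounds obtained there keep perturbed solutions near the nominal cycle, but they do not produce a periodic solution of the perturbed system.

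For discontinuous maps whose branches all contract, several results show that periodic behavior is typical. On an interval, it occurs for almost every position of the discontinuities \cite{NPR}. For injective branches, the exceptional translates of the discontinuities have Hausdorff dimension zero \cite{Gai}. In higher dimensions there are results for generic maps \cite{JL} and for almost every member of suitable families \cite{GP}. Contraction excludes unstable plants and chaotic regimes.

For smooth systems, the general existence theorem is due to Katok \cite{Kat}. If an ergodic measure of a $C^2$ diffeomorphism of a compact manifold has no zero Lyapunov exponent, then periodic orbits accumulate on its support, and their growth rate is at least its entropy. Extensions of this theory to maps with singularities assume that typical orbits of the measure approach the singular set slowly \cite{KS,LM,ALP}. Conditions of this type can fail \cite{CDLZ}. The difficulty has been overcome for measures of maximal entropy in particular classes, such as piecewise affine surface homeomorphisms \cite{Buz} and certain dispersing billiards \cite{BD}.

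For one fixed measure, slow approach to almost every level set follows from the Borel--Cantelli lemma. Lima and Sarig \cite{LS} choose Poincar\'e sections in this way. That argument does not apply to a switching threshold, because moving the threshold changes the invariant measures. What is needed is a threshold that works for uncountably many measures simultaneously.

\subsection{Contributions}

We consider Poincar\'e maps with finitely many $C^2$ branches, selected by comparing H\"older functions with thresholds. The branches must not depend on the thresholds. They may be noninvertible and may have singular Jacobians, as reset maps usually do. The contributions are as follows.

\begin{itemize}
\item For each tested function, all levels outside a set of Hausdorff dimension zero are approached subexponentially by every compactly supported hyperbolic ergodic measure (Theorem~\ref{thm:regular}). We call such thresholds \emph{regular}.

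\item At regular thresholds, each such measure of the system is a limit of hyperbolic hybrid limit cycles that avoid the discontinuities. The growth rate of these cycles is at least the entropy of the measure (Theorem~\ref{thm:main}).

\item At regular thresholds, a precompact solution converges to an exponentially stable cycle that avoids the discontinuities if and only if its linearization contracts on average (Theorem~\ref{thm:stable}).

\item At regular thresholds, and under a matrix inequality that allows unstable dynamics, a hybrid limit cycle exists if and only if a precompact solution does (Theorem~\ref{thm:iff}). For sampled linear plants with no pole on the imaginary axis, the cycles also determine the entropy and the worst long-run cost (Corollary~\ref{cor:linear}).
\end{itemize}

The hyperbolicity and H\"older assumptions cannot be dropped, and the exceptional set can be uncountable (Remark~\ref{rem:sharp}). The level of a sampled guard is a threshold in our sense. The level of a continuously monitored guard is not, since it changes the branches, and we do not treat grazing of such a guard.

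The new step is Theorem~\ref{thm:regular}. Its proof combines a coding in the style of Ma\~n\'e \cite{Man} with a telescoping of entropies similar to Tao's entropy decrement argument \cite{Tao}. The passage to limit cycles follows Katok's scheme, implemented with Green matrices as in shadowing theory \cite{Pal}.

\subsection{Organization and Notation}

Section~\ref{sec:ex} presents an example, and Section~\ref{sec:def} gives definitions and basic estimates. Section~\ref{sec:reg} shows that almost every threshold is regular. Section~\ref{sec:exist} proves the existence theorem, and Section~\ref{sec:cons} treats stability, robustness, and checkable conditions.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|x|_S$ for the distance from $x$ to a set $S$. The Lie derivative of $h$ along $f$ is $L_fh$. Shannon entropy is denoted by $H$, and Kolmogorov--Sinai entropy by $\ent$. Logarithms are natural. Standard facts of ergodic theory can be found in \cite{Wal}.

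\section{Motivational Example}\label{sec:ex}

Consider a thermostat $\dot z=-z+k$ whose input $k\in\{0,1\}$ is updated every $s$ seconds. The update sets $k=1$ if $z<\alpha$ and $k=0$ if $z>\alpha$. Either value is allowed if $z=\alpha$. With $\lambda=e^{-s}$, the sampled temperature obeys
\[
z^+=\lambda z+(1-\lambda)k .
\]
Let $\alpha\in(0,1)$ and $w=(z-\lambda\alpha)/(1-\lambda)$. Then $w^+=\lambda(w-\alpha)+k$, and every solution enters the forward invariant interval $0\le w\le1$. There the map is the contracted rotation
\[
w^+=\lambda w+1-\lambda\alpha \pmod 1 .
\]
By the theory of these maps \cite{LN,JO}, all solutions use $k=1$ with the same frequency $\operatorname{fr}(\alpha)$. This frequency is continuous and nondecreasing in $\alpha$, and it takes every value in $(0,1)$. When it is irrational, there is no periodic solution.

Thus bounded solutions and uniformly contracting branches do not guarantee a limit cycle, and the failure occurs at uncountably many thresholds. The usual argument closes up a recurrent solution by a small correction. Here the correction can cross the threshold and change a decision.

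\section{Definitions and Basic Properties}\label{sec:def}

\subsection{Hybrid Systems with Threshold Decisions}

Fix a finite set $I\subset\Z$ of decisions, continuous \emph{tests} $\eta_1,\dots,\eta_p:\R^n\to\R$, and a rule $\pi:\{-1,1\}^p\to I$. For a threshold vector $\alpha\in\R^p$, the decisions allowed at $x$ are
\[
I_\alpha(x):=\{\pi(e): e\in\{-1,1\}^p,\ e_i(\eta_i(x)-\alpha_i)\ge0\text{ for all }i\}.
\]
The relation $k\in I_\alpha(x)$ is closed in $(\alpha,x,k)$. Outside the \emph{tie set}
\[
T_\alpha:=\{x:\eta_i(x)=\alpha_i\text{ for some }i\},
\]
the set $I_\alpha(x)$ is a locally constant singleton. Consider the hybrid system
\begin{equation}\label{eq:H}
\mathcal H_\alpha\ \left\{
\begin{array}{ll}
\dot x=f(x) & x\in C:=\{h\ge0\},\\
x^+\in\{g_k(x):k\in I_\alpha(x)\} & x\in D:=\{h=0,\ L_fh\le0\},
\end{array}\right.
\end{equation}
where $f$, $h$, and the $g_k$ are $C^2$, and the allowed jumps land in $C$.

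Let $U_k$ be the set of $x$ such that the solution of $\dot x=f(x)$ from $g_k(x)$ first meets $\{h\le0,\ L_fh\le0\}$ at a positive time, at a point with $h=0$ and $L_fh<0$. Call that point $F_k(x)$. By the implicit function theorem, $U_k$ is open and $F_k$ is $C^2$. The hybrid Poincar\'e map is then
\begin{equation}\label{eq:P}
P_\alpha:\qquad x_{j+1}=F_{k_j}(x_j),\qquad k_j\in I_\alpha(x_j).
\end{equation}
Our results concern any system \eqref{eq:P} that satisfies the following assumption, which is in force from now on.

\begin{assumption}\label{ass}
Each $F_k:U_k\to\R^n$ is a $C^2$ map on an open set $U_k\subset\R^n$ and does not depend on $\alpha$. Each test is H\"older continuous on compact sets.
\end{assumption}

\begin{example}\label{ex:linear}
Let $\dot z=A_0z+B_0u$, where $u$ is set to one of finitely many values $u_k$ every $s$ seconds. Adding $u$ and a timer to the state gives a system \eqref{eq:H}. Its branches are $F_k(x)=Ax+v_k$, with $A=\operatorname{diag}(e^{sA_0},0)$. This covers sampled relay feedback, feedback through a quantizer with finitely many levels, and the thermostat.
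\end{example}

\begin{example}
Compute a hybrid system with a $C^2$ jump map $g$ by a $C^2$ one-step integrator $\Psi_s$ of fixed step $s$. The computation applies $\Psi_s$ when $h(x)\ge\alpha$ and $g$ when $h(x)\le\alpha$. This has the form \eqref{eq:P}, with branches $\Psi_s,g$ and test $h$. The choice $\alpha=-\epsilon$ gives the inflated flow set of \cite[Section VII-B]{LLS}. No transversality is needed here, and $s$ need not be small.
\end{example}

\subsection{Hybrid Limit Cycles and Steady States}

Let $\cU:=\{(x,k):k\in I,\ x\in U_k\}$. A solution $(x_j,k_j)_{j\ge0}$ of \eqref{eq:P} is \emph{precompact} if it stays in a compact subset of $\cU$. When every $U_k$ is $\R^n$, this means that it is bounded.

A \emph{trajectory} is a sequence $\omega=(x_j,k_j)_{j\in\Z}$ in $\cU$ with $x_{j+1}=F_{k_j}(x_j)$ and with \emph{arbitrary} decisions $k_j$. We write $A_j:=DF_{k_j}(x_j)$. Sequences carry the left shift $\sigma$ and the metric
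\[
d(\omega,\omega'):=\sup_j2^{-|j|}\min\{1,\ |x_j-x_j'|+|k_j-k_j'|\}.
\]
For compact $Z\subset\cU$, let $\Omega_Z$ be the compact space of trajectories in $Z$. It does not depend on $\alpha$. The trajectories that solve \eqref{eq:P} form a closed invariant subset $\Omega_{Z,\alpha}$.

\begin{definition}
A \emph{cycle} of $P_\alpha$ is a periodic trajectory that solves \eqref{eq:P}, taken up to shifts. It is \emph{strict} if no $x_j$ lies in $T_\alpha$. The \emph{multipliers} of a trajectory of period $N$ are the eigenvalues of $A_{N-1}\cdots A_0$. It is \emph{hyperbolic} if no multiplier has modulus one. A strict cycle is \emph{exponentially stable} if all its multipliers have modulus less than one.
\end{definition}

For \eqref{eq:H}, a cycle of period $N$ gives a hybrid limit cycle with $N$ jumps per period. A strict exponentially stable cycle attracts every solution of \eqref{eq:P} that comes close enough to one of its points.

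\begin{definition}
A \emph{steady state} is an ergodic $\sigma$-invariant Borel probability measure $\nu$ on some $\Omega_Z$. It is a steady state \emph{of $P_\alpha$} if $\nu(\Omega_{Z,\alpha})=1$. Its Lyapunov exponents are the almost sure growth rates $\lim_{N\to\infty}N^{-1}\log|A_{N-1}\cdots A_0y|$ of nonzero vectors $y$. It is \emph{hyperbolic} if none of them is zero. The value $-\infty$ is allowed.
\end{definition}

\begin{remark}\label{rem:KB}
Take solution segments of \eqref{eq:P} in $Z$ whose lengths $N$ tend to infinity, and extend each one arbitrarily to a sequence $\omega\in Z^{\Z}$. Every weak limit of the measures $N^{-1}\sum_{0\le j<N}\delta_{\sigma^j\omega}$ is invariant. It is carried by $\Omega_{Z,\alpha}$, because the conditions in \eqref{eq:P} are closed. Its ergodic components are steady states of $P_\alpha$. If the segments are initial segments of one solution, then $x_0$ almost surely lies in the $\omega$-limit set of that solution.
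\end{remark}

\subsection{Estimates along Hyperbolic Trajectories}

Fix a compact $Z\subset\cU$. Choose $\epsilon_0\in(0,1)$ such that the closed $\epsilon_0$-neighborhood of $Z$ in $\R^n\times I$ lies in $\cU$. Let $b\ge1$ bound the first and second derivatives of the branches on that neighborhood. Along a sequence in $Z$, the remainder $r_j(y):=F_{k_j}(x_j+y)-F_{k_j}(x_j)-A_jy$ satisfies
\begin{equation}\label{eq:rem}
|r_j(y)|\le b|y|^2,\qquad |Dr_j(y)|\le b|y|\qquad\text{for }|y|\le\epsilon_0 .
\end{equation}

For $\omega\in\Omega_Z$, define $(\cL y)_j:=y_j-A_{j-1}y_{j-1}$. A \emph{Green matrix} is a family of $n\times n$ matrices $\Gamma(i,j)$, $i,j\in\Z$, that inverts $\cL$ on both sides:
\begin{equation}\label{eq:green}
\Gamma(i,j)-A_{i-1}\Gamma(i-1,j)=\delta_{ij}\Id=\Gamma(i,j)-\Gamma(i,j+1)A_j .
\end{equation}
Given $\gamma>0$, let $\kappa(\omega)\in[1,\infty]$ be the infimum of the numbers $K\ge1$ for which some Green matrix satisfies
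\[
|\Gamma(i,j)|\le Ke^{-4\gamma|i-j|+\gamma|j|}\qquad\text{for all }i,j.
\]
At most one Green matrix has a bound of this form. Indeed, for two of them the product $\Gamma\cL\Gamma'$ converges absolutely and equals both. Shifting indices therefore gives, whenever $\kappa(\omega)<\infty$ and $t\in\Z$,
\begin{equation}\label{eq:kappa}
\kappa(\sigma^t\omega)\le e^{\gamma|t|}\kappa(\omega),\qquad
|\Gamma(i,j)|\le\kappa(\sigma^t\omega)\,e^{-4\gamma|i-j|+\gamma|j-t|}.
\end{equation}
The set
\[
\Lambda=\Lambda(Z,\gamma,K):=\{\omega\in\Omega_Z:\kappa(\omega)\le K\}
\]
is compact, since one can pass to entrywise limits in \eqref{eq:green}. The next lemma is a standard consequence of the multiplicative ergodic theorem.

\begin{lemma}\label{lem:pesin}
If $\nu$ is a hyperbolic steady state on $\Omega_Z$, then $\kappa<\infty$ almost everywhere for every sufficiently small $\gamma>0$. If all exponents are negative, then $\Gamma(i,j)=A_{i-1}\cdots A_j$ for $i\ge j$.
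\end{lemma}

\begin{proof}
Take $4\gamma$ smaller than the absolute value of every exponent. The Oseledets theorem for possibly singular matrices over an invertible ergodic base \cite{FLQ} gives a measurable splitting $\R^n=E^s(\omega)\oplus E^u(\omega)$ with
\[
A_0E^s(\omega)\subset E^s(\sigma\omega),\qquad A_0E^u(\omega)=E^u(\sigma\omega).
\]
The two summands carry the negative and the positive exponents. On $E^u$, the logarithm of the volume expansion is bounded above and has finite mean. Hence the inverse of the restriction to $E^u$ is log-integrable. By the two-sided Oseledets theorem, vectors in $E^u$ decay in backward time at a rate exceeding $4\gamma$.

Let $\Pi_j$ project onto $E^s(\sigma^j\omega)$ along $E^u(\sigma^j\omega)$. Then
\[
\Gamma(i,j):=\begin{cases}
A_{i-1}\cdots A_j\Pi_j,& i\ge j,\\
-(A_{j-1}\cdots A_i|_{E^u})^{-1}(\Id-\Pi_j),& i<j,
\end{cases}
\]
satisfies \eqref{eq:green}, and $\varphi(\omega):=1+\sup_ie^{4\gamma|i|}|\Gamma(i,0)|$ is finite almost everywhere.

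The second identity in \eqref{eq:green} gives $\varphi\le2be^{4\gamma}\varphi\circ\sigma$. So the ergodic theorem applies to $\log\varphi-\log\varphi\circ\sigma$, in both directions of time. Its averages telescope and tend to zero in measure, hence almost everywhere. Thus $\log\varphi(\sigma^j\omega)=o(|j|)$. Since $|\Gamma(i,j)|\le\varphi(\sigma^j\omega)e^{-4\gamma|i-j|}$, we get $\kappa(\omega)<\infty$.
\end{proof}

\begin{lemma}\label{lem:close}
There is $\delta_0\in(0,\epsilon_0]$, depending only on $Z$ and $\gamma$, with the following property. Let $\omega,\omega'\in\Omega_Z$ with $\kappa(\omega)<\infty$. Suppose that $k_j=k_j'$ and $\kappa(\sigma^j\omega)|x_j-x_j'|\le\delta_0$ for $t\le j\le t'$. Then
\[
|x_i-x_i'|\le w_i:=e^{-2\gamma(i-t)}+e^{-2\gamma(t'-i)}\qquad\text{for }t\le i\le t'.
\]
\end{lemma}

\begin{proof}
Let $y_j=x_j'-x_j$ on $[t,t']$ and $y_j=0$ elsewhere. The only entries of $\cL y$ that can be nonzero are $y_t$ at index $t$, $-A_{t'}y_{t'}$ at index $t'+1$, and $r_j(y_j)$ at index $j+1$ for $t\le j<t'$. From $y=\Gamma\cL y$, \eqref{eq:rem}, and \eqref{eq:kappa},
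\[
|y_i|\le be^{5\gamma}\delta_0\Big(w_i+\sum_{j=t}^{t'}e^{-4\gamma|i-j|}|y_j|\Big).
\]
Since $w_j\le e^{2\gamma|i-j|}w_i$, the number $M=\max_{t\le i\le t'}|y_i|/w_i$ satisfies
\[
M\le be^{5\gamma}\delta_0\Big(1+M\sum_{l\in\Z}e^{-2\gamma|l|}\Big).
\]
For small $\delta_0$ this forces $M\le1$.
\end{proof}

\section{Almost Every Threshold Is Regular}\label{sec:reg}

\begin{definition}
A number $a$ is a \emph{regular level} of a test $\eta$ if, for every hyperbolic steady state $\nu$ and $\nu$-almost every trajectory,
\begin{equation}\label{eq:slow}
\eta(x_j)\ne a\ \text{ for all }j\in\Z,\qquad
\lim_{|j|\to\infty}\frac{\log|\eta(x_j)-a|}{|j|}=0 .
\end{equation}
A threshold vector $\alpha$ is \emph{regular} if each $\alpha_i$ is a regular level of $\eta_i$.
\end{definition}

The idea of this section is as follows. A hyperbolic trajectory can be encoded by a stationary process of finite entropy, so that a window of length $L$ determines the states near its center with an error exponentially small in $L$. If the trajectory comes exponentially close to the level $a$, that window reveals a number of digits of $a$ proportional to $L$. We first show that a process of finite entropy cannot do this at infinitely many scales.

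\subsection{An Entropy Estimate}

\begin{lemma}\label{lem:info}
Let $a$ be a bounded real random variable whose law $\fm$ satisfies $\fm(J)\le c_0\,\mathrm{length}(J)^\theta$ for all intervals $J$, where $0<\theta\le1$. Let $(\xi_j)_{j\in\Z}$ take values in a countable set, with $H(\xi_0)<\infty$. Suppose that $(a,(\xi_{j+1})_j)$ has the same law as $(a,(\xi_j)_j)$.

Fix an integer $q\ge3/\theta$, and put $L_i=q^i$ and $W_i=(\xi_j)_{-3L_i\le j<3L_i}$. For each value $w$ of $W_i$, let $S_i(w)$ be a union of at most $3L_i$ intervals of length at most $c_1e^{-cL_i}$, where $c,c_1>0$ are fixed. Then, almost surely, $a\in S_i(W_i)$ for only finitely many $i$.
\end{lemma}

\begin{proof}
Put $\varepsilon=c/q$. Let $Q_i$ be the half-open dyadic interval that contains $a$ and has length in $(e^{-\varepsilon L_i}/2,\,e^{-\varepsilon L_i}]$. Then $Q_i$ takes $O(e^{\varepsilon L_i})$ values. The interval $Q_{i+1}$ determines $Q_i$ and has length comparable to $e^{-cL_i}$.

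Let $S_i^+(w)$ be the union of the dyadic intervals of the same length as $Q_{i+1}$ that meet $S_i(w)$. There are $O(L_i)$ of them. Since $\theta c\ge3\varepsilon$,
\[
\fm(S_i^+(w))=O(L_ie^{-3\varepsilon L_i})\qquad\text{uniformly in }w.
\]
Let $p_i$ be the probability of the event $Q_{i+1}\subset S_i^+(W_i)$. By the Borel--Cantelli lemma, it suffices to prove that $\sum_ip_i<\infty$.

Consider a second law for $(Q_{i+1},W_i)$, under which these variables keep their conditional laws given $Q_i$ but are conditionally independent. Under it, the same event has probability
\[
p_i'=\sum_J\sum_w\Pr(W_i=w\mid Q_i=J)\,\fm(J\cap S_i^+(w))=O(L_ie^{-2\varepsilon L_i}).
\]
Thus $p_i'\le e^{-\varepsilon L_i}$ for large $i$. The relative entropy of the true law with respect to the second law is the conditional mutual information $H(W_i|Q_i)-H(W_i|Q_{i+1})$. Relative entropy does not increase when we retain only the indicator of an event. Hence, for large $i$,
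\begin{equation}\label{eq:gain}
H(W_i|Q_i)-H(W_i|Q_{i+1})\ge p_i\log\frac{p_i}{p_i'}+(1-p_i)\log\frac{1-p_i}{1-p_i'}\ge\varepsilon L_ip_i-\log2 .
\end{equation}

The window $W_{i+1}$ consists of $q$ translates of $W_i$, and $a$ is unchanged by translation. Subadditivity gives $H(W_{i+1}|Q_{i+1})\le qH(W_i|Q_{i+1})$. So the finite nonnegative numbers $u_i:=H(W_i|Q_i)/L_i$ satisfy
\[
\varepsilon p_i\le u_i-u_{i+1}+\frac{\log2}{L_i}
\]
for large $i$, by \eqref{eq:gain}. Summing over $i$ completes the proof.
\end{proof}

\subsection{Slow Approach for All Hyperbolic Steady States}

\begin{theorem}\label{thm:regular}
Under Assumption~\ref{ass}, the levels of a test $\eta$ that are not regular form a set of Hausdorff dimension zero. In particular, Lebesgue almost every $\alpha\in\R^p$ is regular.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to one measure.}
Fix $Z$, $\gamma$, $K$, and $c>0$, and let $\Lambda=\Lambda(Z,\gamma,K)$. Define the Borel set
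\[
\cB:=\Big\{(a,\omega)\in\R\times\Lambda:\ \min_{|j|\le L}|\eta(x_j)-a|\le e^{-cL}\text{ for infinitely many integers }L\ge1\Big\}.
\]
Let $E$ be the set of $a$ for which some invariant probability measure $\nu$ on $\Omega_Z$ gives positive mass to the section $\cB_a$.

Let $Z$ run through a countable exhaustion of $\cU$, and let $\gamma,K,c$ run through rational values. By Lemma~\ref{lem:pesin}, every level that is not regular belongs to one of the resulting sets $E$. It therefore suffices to show that each $E$ has dimension zero. Suppose that one does not.

The function $(a,\nu)\mapsto\nu(\cB_a)$ is Borel \cite[Theorem 17.25]{Kec}. So $E$ is the projection of a Borel set, that is, an analytic set. Frostman's lemma for analytic sets \cite[Appendix B]{BP} gives a probability measure $\fm$ with compact support in $E$ and with $\fm(J)\le c_0\,\mathrm{length}(J)^\theta$ for some $\theta\in(0,1]$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, a Borel relation admits a universally measurable selection on its projection. We can thus choose invariant measures $\nu_a$, measurably with respect to $\fm$, such that $\nu_a(\cB_a)>0$. The probability measure
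\[
\mu:=\int\delta_a\otimes\nu_a\,d\fm(a)
\]
is invariant under $(a,\omega)\mapsto(a,\sigma\omega)$, and $\mu(\cB)>0$.

\emph{Step 2: A code of finite entropy.}
For $\omega\in\Lambda$, let $R(\omega)\ge1$ be the first return time to $\Lambda$. Put $R=0$ outside $\Lambda$. Kac's formula gives $\int R\,d\mu\le1$. For each integer $l\ge0$, partition $\R^n$ into congruent cubes of diameter $(\delta_0/K)(be^\gamma)^{-l}$, with $\delta_0$ from Lemma~\ref{lem:close}. Define
\[
\xi(\omega):=\big(k_0,\ R(\omega),\ \text{the cube of partition number }R(\omega)\text{ that contains }x_0\big).
\]
On the null set where $R=\infty$, omit the cube.

The variable $R$ has finite mean, hence finite entropy. Given $R$, the logarithm of the number of possible cubes is $O(1+R)$. Therefore $H(\xi)<\infty$. Put $\xi_j=\xi\circ\sigma^j$, and take $q$, $L_i$, and $W_i$ as in Lemma~\ref{lem:info}.

\emph{Step 3: The code determines the state.}
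Call a value of $W_i$ \emph{good} if it records $0<R<\infty$ at some $t\in[-3L_i,-2L_i]$ and at some $t'\in[2L_i,3L_i)$. Almost every point of $\R\times\Lambda$ returns to that set with a positive limiting frequency, in both directions of time. For such a point, $W_i$ is good for all large $i$.

Let $\omega,\omega'$ have the same good value of $W_i$. For $j\in[t,t']$, let $u\le j$ be the last time with $\sigma^u\omega\in\Lambda$, and put $l=R(\sigma^u\omega)$. Then $u\ge t$ and $j-u<l<\infty$. The points $x_u,x_u'$ lie in one cube of partition number $l$, and the two trajectories make the same decisions throughout the window. Hence
\[
|x_j-x_j'|\le b^{j-u}\frac{\delta_0}{K}(be^\gamma)^{-l},\qquad
\kappa(\sigma^j\omega)\le Ke^{\gamma(j-u)} .
\]
The product of these bounds is at most $\delta_0$. Lemma~\ref{lem:close} now gives
\begin{equation}\label{eq:decode}
|x_j-x_j'|\le2e^{-2\gamma L_i}\qquad\text{for }|j|\le L_i .
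\end{equation}

\emph{Step 4: Contradiction.}
Let $\beta$ be a H\"older exponent of $\eta$ on the projection of $Z$, and put $c'=\min\{c/q,\,2\gamma\beta\}$. For each good value $w$ of $W_i$, choose a trajectory $(x_j^w,k_j^w)$ having that value. Let $S_i(w)$ be the union of the intervals of length $c_1e^{-c'L_i}$ centered at $\eta(x_j^w)$, $|j|\le L_i$. Here $c_1$ is a large constant depending only on the H\"older constant. For the other values $w$, let $S_i(w)=\emptyset$.

Suppose that $|\eta(x_j)-a|\le e^{-cL}$ for some $|j|\le L$, and take $i$ with $L_{i-1}<L\le L_i$. Then $|j|\le L_i$ and $|\eta(x_j)-a|\le e^{-cL_i/q}$. If $W_i$ is good, \eqref{eq:decode} implies that $a\in S_i(W_i)$. So almost every point of $\cB$ has $a\in S_i(W_i)$ for infinitely many $i$. Lemma~\ref{lem:info}, applied with $c'$, gives $\mu(\cB)=0$, a contradiction.
\end{proof}

\section{Existence of Hybrid Limit Cycles}\label{sec:exist}

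\subsection{Joining Segments of Trajectories}

The following shadowing lemma does not involve the thresholds. We include a proof because the matrices $A_j$ may be singular.

\begin{lemma}\label{lem:glue}
Given $\Lambda=\Lambda(Z,\gamma,K)$ and $\delta\in(0,\epsilon_0]$, there are $\rho\in(0,\delta]$ and $\ell\ge1$ with the following property. Let $N>\ell$, and let $\omega^m=(x_j^m,k_j^m)_j$, $m\in\Z$, satisfy
\[
\omega^m,\ \sigma^N\omega^m\in\Lambda,\qquad d(\sigma^N\omega^m,\omega^{m+1})\le\rho .
\]
Then there is a trajectory $\tilde\omega$ such that, for $m\in\Z$ and $0\le j<N$,
\begin{equation}\label{eq:shadow}
\tilde k_{mN+j}=k_j^m,\qquad |\tilde x_{mN+j}-x_j^m|\le\delta e^{-\gamma\min\{j,N-j\}} .
\end{equation}
If $m\mapsto\omega^m$ has period $M$, then $\tilde\omega$ has period $MN$ and is hyperbolic.
\end{lemma}

\begin{proof}
Concatenate the segments by setting $(z_{mN+j},\tilde k_{mN+j})=(x_j^m,k_j^m)$ for $0\le j<N$. Let $\hat A_t$, $\hat\cL$, and $r_t$ be the Jacobians, difference operator, and remainders along this sequence. Write $\langle t\rangle$ for the distance from $t$ to $N\Z$. On bounded sequences, use the norms
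\[
\|u\|_1:=\sup_te^{\gamma\langle t\rangle}|u_t|,\qquad \|u\|_2:=\sup_te^{2\gamma\langle t\rangle}|u_t| .
\]

\emph{An approximate inverse.}
Let $A_j^m$ and $\Gamma^m$ be the Jacobians and the Green matrix of $\omega^m$. For a column index $t'=mN+j$ with $0\le j<N$, and a row index $t=mN+i$, define
\[
\hat\Gamma(t,t'):=\begin{cases}\Gamma^m(i,j),&-\ell\le i<N+\ell,\\0,&\text{otherwise.}\end{cases}
\]
Both ends of each segment lie in $\Lambda$, so \eqref{eq:kappa} gives
\[
|\hat\Gamma(t,t')|\le G(t,t'):=Ke^{-4\gamma|t-t'|+\gamma\langle t'\rangle}.
\]
Consequently, $\|\hat\Gamma u\|_1\le K_1\|u\|_2$, where $K_1=K\sum_{l\in\Z}e^{-3\gamma|l|}$.

Put $\Theta=\hat\cL\hat\Gamma-\Id$, and suppose that $2^\ell\rho\le\epsilon_0$. For $-\ell<i<N+\ell$, \eqref{eq:green} gives
\[
\Theta(t,t')=(A_{i-1}^m-\hat A_{t-1})\Gamma^m(i-1,j).
\]
This vanishes for $1\le i\le N$. For the other such $i$, the closeness of consecutive segments bounds it by $2^\ell\rho\,be^{4\gamma}G(t,t')$. The only remaining entries have $i=-\ell$ or $i=N+\ell$. They are bounded by $be^{4\gamma}G(t,t')$ and have $|t-t'|\ge\ell$. Every nonzero entry has $\langle t\rangle\le\ell$. Hence the operator norm of $\Theta$ for $\|\cdot\|_2$ is at most
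\[
Kbe^{4\gamma}e^{2\gamma\ell}\Big(2^\ell\rho\sum_{l\in\Z}e^{-4\gamma|l|}+\sum_{|l|\ge\ell}e^{-4\gamma|l|}\Big).
\]
Choose $\ell$ large and then $\rho$ small, so that this is at most $1/4$. These choices do not depend on $N$.

\emph{The correction.}
The defect $e_t:=F_{\tilde k_{t-1}}(z_{t-1})-z_t$ vanishes outside $N\Z$, and $\|e\|_2\le\rho$. Put $\cR(y)_t=r_{t-1}(y_{t-1})$. The sequence $\tilde x=z+y$ is a trajectory with decisions $\tilde k$ exactly when $\hat\cL y=e+\cR(y)$. With $y=\hat\Gamma u$, this becomes
\begin{equation}\label{eq:fix}
u=e-\Theta u+\cR(\hat\Gamma u).
\end{equation}
Decrease $\rho$ so that $2K_1\rho\le\delta$ and $2be^{2\gamma}K_1^2\rho\le1/4$. By \eqref{eq:rem}, the right side of \eqref{eq:fix} has Lipschitz constant at most $1/2$ on the ball $\|u\|_2\le2\rho$. It sends $0$ to $e$, so it has a unique fixed point in that ball. Then $\|y\|_1\le\delta$, which is \eqref{eq:shadow}. For periodic data, uniqueness makes $u$ and $y$ periodic.

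\emph{Hyperbolicity.}
The difference operator along $\tilde\omega$ is $\tilde\cL=\hat\cL-D\cR(y)$. The estimates above show that $\tilde\cL\hat\Gamma$ is within $1/2$ of the identity. So $\tilde\cL$ maps the bounded sequences onto the bounded sequences, and the same holds after complexification.

Suppose that the product of the Jacobians over the period $T=MN$ has a left eigenvector $\psi$ with eigenvalue $\lambda$, where $|\lambda|=1$. Take the forcing equal to $\lambda^m\psi^*$ at time $mT$ and zero at other times. For any solution $v$ of the forced equation, $\lambda^{-m}\psi v_{mT}$ increases by $|\psi|^2$ in each period. No solution is bounded, a contradiction.
\end{proof}

\subsection{The Existence Theorem}

Let $\alpha$ be regular, and let $\nu$ be a hyperbolic steady state. By H\"older continuity, if $x_j$ is exponentially close to $T_\alpha$, then some $|\eta_i(x_j)-\alpha_i|$ is exponentially small. So \eqref{eq:slow} implies that, for every $\gamma>0$ and almost every $\omega$, there is $\delta_1>0$ with
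\begin{equation}\label{eq:margin}
|x_j|_{T_\alpha}\ge\delta_1e^{-\gamma|j|}\qquad\text{for all }j\in\Z .
\end{equation}
Moreover, if $|x-x_j|<|x_j|_{T_\alpha}$, then $x\notin T_\alpha$ and $I_\alpha(x)=I_\alpha(x_j)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\alpha$ be regular, and let $\nu$ be a hyperbolic steady state of $P_\alpha$. Fix $\zeta_0>0$, and consider the strict hyperbolic cycles of $P_\alpha$ whose shift orbits lie within distance $\zeta_0$ of $\supp\nu$.
\begin{itemize}
\item[1)] Such cycles exist, and $\nu$ is a weak limit of the invariant probability measures on them.
\item[2)] The number $\Per(T)$ of such cycles with period at most $T$ satisfies
\[
\liminf_{T\to\infty}\frac1T\log\Per(T)\ge\ent(\nu).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\nu$ be carried by $\Omega_{Z,\alpha}$, and take $\gamma$ from Lemma~\ref{lem:pesin}. Fix $\zeta\in(0,\zeta_0]$ and finitely many bounded, uniformly continuous functions $\varphi$ of the trajectory. Put
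\[
B_N(\omega,\epsilon):=\{\omega':d(\sigma^j\omega,\sigma^j\omega')<\epsilon\text{ for }0\le j<N\}.
\]
The entropy of $\nu$ is finite, since the branches are Lipschitz near $Z$. The Brin--Katok formula \cite{BK} states that, almost everywhere,
\[
\lim_{\epsilon\to0}\liminf_{N\to\infty}-\frac1N\log\nu(B_N(\omega,\epsilon))=\ent(\nu).
\]

\emph{Choice of segments.}
By this formula, the ergodic theorem, Lemma~\ref{lem:pesin}, and \eqref{eq:margin}, there are a set $Y\subset\supp\nu$ of positive measure and constants $K,\delta_1,N_1$ and $\epsilon\in(0,\zeta]$ such that every $\omega\in Y$ has the following properties:
\begin{itemize}
\item[a)] $\kappa(\omega)\le K$, and \eqref{eq:margin} holds;
\item[b)] for $N\ge N_1$, the average of each $\varphi$ over $\omega,\dots,\sigma^{N-1}\omega$ is within $\zeta$ of $\int\varphi\,d\nu$;
\item[c)] for $N\ge N_1$, $\nu(B_N(\omega,3\epsilon))\le e^{-N(\ent(\nu)-\zeta)}$.
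\end{itemize}
We may take $\epsilon$ so small that each $\varphi$ varies by at most $\zeta$ between points at distance at most $\epsilon$.

Apply Lemma~\ref{lem:glue} with $\delta<\min\{\delta_1,\epsilon/2,\epsilon_0\}$. Choose $Y_0\subset Y$ of positive measure and diameter at most $\rho$. By ergodicity, there are arbitrarily large $N$ with
\[
\nu(Y_0\cap\sigma^{-N}Y_0)\ge\nu(Y_0)^2/2 .
\]
Fix a large such $N$. Let $\cW$ be a maximal subset of this intersection in which no point lies in the set $B_N(\omega,3\epsilon)$ of another point $\omega$. It is finite and nonempty, and these sets cover the intersection. By c),
\[
\#\cW\ge\tfrac12\nu(Y_0)^2e^{N(\ent(\nu)-\zeta)}\ge e^{N(\ent(\nu)-2\zeta)} .
\]

\emph{The joined trajectories are solutions.}
Lemma~\ref{lem:glue} applies to every sequence $(\omega^m)_{m\in\Z}$ in $\cW$. Using \eqref{eq:margin} at both ends of a segment, we get
\[
|\tilde x_{mN+j}-x_j^m|\le\delta e^{-\gamma\min\{j,N-j\}}<|x_j^m|_{T_\alpha}.
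\]
So the correction changes no decision. The trajectory $\tilde\omega$ solves \eqref{eq:P} and avoids $T_\alpha$. Periodic sequences in $\cW$ therefore give strict hyperbolic cycles.

\emph{Approximation and counting.}
By \eqref{eq:shadow} and the closeness of consecutive segments,
\[
d(\sigma^{mN+j}\tilde\omega,\sigma^j\omega^m)\le\max\{\delta+\rho,\,2^{-N}\}\le\epsilon\qquad\text{for }0\le j<N.
\]
Thus each cycle lies within $\zeta$ of $\supp\nu$. By b), its average of each $\varphi$ is within $2\zeta$ of $\int\varphi\,d\nu$. This proves 1).

The same inequality and the separation of $\cW$ show that distinct sequences give distinct trajectories. Hence $\Per(MN)\ge(\#\cW)^M/(MN)$ for all $M\ge1$. Since $\Per$ is nondecreasing, its lower growth rate is at least $\ent(\nu)-2\zeta$. Letting $\zeta\to0$ proves 2).
\end{proof}

With Remark~\ref{rem:KB}, this gives an alternative for every precompact solution at a regular threshold. Either every neighborhood of its $\omega$-limit set contains a strict hyperbolic cycle, or every steady state of $P_\alpha$ over that set has a zero Lyapunov exponent.

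\begin{example}
Consider a mechanical system with one degree of freedom and nonnegative viscous damping. Every $s$ seconds, one of finitely many smooth potentials is selected by threshold tests on position and velocity. The branches are planar maps that do not increase area, so the two exponents of a steady state have nonpositive sum. A steady state is therefore hyperbolic whenever its largest exponent is nonzero. At regular thresholds, each such steady state is a limit of hybrid limit cycles.
\end{example}

\begin{remark}\label{rem:sharp}
None of the following three restrictions can be removed.
\begin{itemize}
\item[1)] \emph{The exceptional set.} All steady states of the thermostat are hyperbolic, yet it has no cycle for uncountably many $\alpha$.
\item[2)] \emph{H\"older continuity.} In the thermostat, use the test $\eta(z)=z+\operatorname{fr}(z)$, with $\operatorname{fr}$ extended by $0$ and $1$ outside $(0,1)$. This test is continuous and strictly increasing. It maps the set where $\operatorname{fr}$ is irrational onto a set of measure at least one. So the thresholds without a cycle have positive measure.
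\item[3)] \emph{Hyperbolicity.} If every branch is the same irrational rotation of the plane, there is no cycle near the unit circle for any threshold.
\end{itemize}
\end{remark}

\section{Stability, Robustness, and Conditions on the Data}\label{sec:cons}

\subsection{Convergence to Stable Hybrid Limit Cycles}

The next result plays the role of the existence criterion in \cite[Section V-B]{LLS} for discontinuous Poincar\'e maps. Its second part involves a single solution, which may pass through expanding regions.

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{ass}, let $\alpha$ be regular.
\begin{itemize}
\item[1)] Every steady state of $P_\alpha$ whose exponents are all negative is carried by a strict exponentially stable cycle.
\item[2)] A precompact solution converges to a strict exponentially stable cycle if and only if, for some integer $\ell\ge1$ and some $c>0$,
\begin{equation}\label{eq:avg}
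\liminf_{N\to\infty}\frac1N\sum_{j=0}^{N-1}\log\big(c+|A_{j+\ell-1}\cdots A_j|\big)<0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
1) Let $\nu$ be the steady state. Choose a recurrent solution $\omega$ whose forward averages converge to $\nu$, with $K:=\kappa(\omega)<\infty$ and with \eqref{eq:margin}. Apply its decisions to the initial point $x_0+y_0$. By Lemma~\ref{lem:pesin}, the deviation satisfies
\[
y_i=\Gamma(i,0)y_0+\sum_{j=1}^i\Gamma(i,j)r_{j-1}(y_{j-1}).
\]
If $|y_j|\le2K|y_0|e^{-2\gamma j}$ for $j<i$, then the sum is $O(|y_0|^2e^{-3\gamma i})$, uniformly in $i$. By induction, this bound on $|y_j|$ holds for all $j\ge0$ when $|y_0|$ is small. By \eqref{eq:margin}, $(x_j+y_j,k_j)_{j\ge0}$ is then the only solution of \eqref{eq:P} from $x_0+y_0$.

By recurrence, we can take $y_0=x_N-x_0$ for some $N\ge1$. Then $k_{j+N}=k_j$ for $j\ge0$, and $|x_{j+N}-x_j|$ decays exponentially. So $\sigma^{mN}\omega$ converges to a cycle as $m\to\infty$, and $\nu$ is the invariant measure on that cycle. The cycle is strict by \eqref{eq:margin}. It is exponentially stable because the exponents of $\nu$ are negative.

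2) Assume \eqref{eq:avg}. The summand is a continuous function of the shifted sequence. Remark~\ref{rem:KB} and ergodic decomposition give a steady state $\nu$ over the $\omega$-limit set with $\int\log(c+|A_{\ell-1}\cdots A_0|)\,d\nu<0$. By submultiplicativity, all its exponents are negative. By 1), the $\omega$-limit set contains a strict exponentially stable cycle, so the solution enters the basin of that cycle.

Conversely, choose $\ell$ such that all products of $\ell$ consecutive Jacobians along the limiting cycle have norm less than $1/2$, and take $c=1/4$.
\end{proof}

\begin{remark}
All cycles produced by Theorems~\ref{thm:main} and~\ref{thm:stable} are robust. Strictness means that small changes of the thresholds, and small time-varying errors in the tests, leave the cycle unchanged. Since $1$ is not a multiplier, the implicit function theorem also gives a nearby cycle with the same decisions after any $C^1$-small change of the branches.
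\end{remark}

\subsection{A Necessary and Sufficient Condition for Existence}

Hyperbolicity of all steady states can be certified by a quadratic form, which need not be definite.

\begin{theorem}\label{thm:iff}
Under Assumption~\ref{ass}, suppose that a continuous symmetric matrix function $V$ on $\R^n$ satisfies
\begin{equation}\label{eq:LMI}
DF_k(x)^\top V(F_k(x))\,DF_k(x)-V(x)\prec0\qquad\text{for all }(x,k)\in\cU .
\end{equation}
Then every steady state is hyperbolic, and the following hold for each regular $\alpha$.
\begin{itemize}
\item[1)] $P_\alpha$ has a strict hyperbolic cycle if and only if it has a precompact solution.
\item[2)] For each compact $Z\subset\cU$, a solution of length $N$ in $Z$ meets $T_\alpha$ at $o(N)$ times. At most $e^{o(N)}$ such solutions start at any one point. Both bounds are uniform on $Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Along a trajectory in $Z$, let $y_{j+1}=A_jy_j$ and $V_j=y_j^\top V(x_j)y_j$. By compactness, there are $0<c_1<c_2$ with
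\[
V_{j+1}\le V_j-c_1|y_j|^2,\qquad |V_j|\le c_2|y_j|^2 .
\]
If $V_j\ge0$ for all $j\ge0$, then $c_1|y_j|^2\le V_j\le(1-c_1/c_2)^jV_0$. Otherwise $-V_j$ is eventually positive and grows by a factor of at least $1+c_1/c_2$ at each step. So no exponent is zero.

A cycle is a precompact solution. The converse in 1) follows from Remark~\ref{rem:KB} and Theorem~\ref{thm:main}.

If the first bound in 2) failed, Remark~\ref{rem:KB} would give an invariant measure with positive mass on the closed set $\{x_0\in T_\alpha\}$. Some ergodic component would then contradict \eqref{eq:slow}. The solutions from one point form a tree that branches only at ties, into at most $\#I$ branches. This gives the second bound.
\end{proof}

Part 2) is a complexity bound of the kind usually assumed for piecewise hyperbolic maps in higher dimensions \cite{BG}. For piecewise expanding maps, Cowieson \cite{Cow} obtains such a bound by generic perturbation. Here it suffices to move the thresholds.

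\begin{corollary}\label{cor:linear}
Let $F_k(x)=Ax+v_k$ on $\R^n$, where $A$ has no eigenvalue of modulus one, and let $\alpha$ be regular. Then $P_\alpha$ has a strict cycle if and only if it has a bounded solution. In that case, the following hold.
\begin{itemize}
\item[1)] The number of cycles of period at most $T$ is $e^{T(\ent_\alpha+o(1))}$. Here $\ent_\alpha$ is the exponential growth rate of the number of decision words occurring in bounded two-sided solutions.
\item[2)] For every continuous cost $\varphi(x,k)$, the worst long-run average
\[
J(\alpha):=\sup_{\text{bounded solutions}}\ \limsup_{N\to\infty}\frac1N\sum_{j=0}^{N-1}\varphi(x_j,k_j)
\]
is the supremum of the averages over strict cycles, and $J$ is continuous at $\alpha$.
\end{itemize}
This applies to Example~\ref{ex:linear} whenever $A_0$ has no eigenvalue on the imaginary axis.
\end{corollary}

\begin{proof}
A constant $V$ satisfies \eqref{eq:LMI}: take the difference of adapted squared norms on the stable and unstable subspaces of $A$. The first assertion follows from Theorem~\ref{thm:iff}.

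Each sequence in $I^{\Z}$ has exactly one bounded trajectory, and all of these lie in one compact set $Z$. So $\Omega_{Z,\alpha}$ is conjugate to a subshift of topological entropy $\ent_\alpha$. A cycle is determined by its decision word, which gives the upper bound in 1). The variational principle and Theorem~\ref{thm:main} give the lower bound.

By Remark~\ref{rem:KB} and the ergodic theorem, $J(\alpha)$ is the maximum of $\int\varphi(x_0,k_0)\,d\nu$ over invariant probability measures on $\Omega_{Z,\alpha}$. An ergodic measure attains it, and Theorem~\ref{thm:main} approximates that measure by strict cycles. Each of them remains a solution at nearby thresholds, so $J$ is lower semicontinuous at $\alpha$. Upper semicontinuity follows by taking weak limits of maximizing measures, since the relation $k\in I_\alpha(x)$ is closed.
\end{proof}

\section{Conclusion}

For hybrid systems with $C^2$ branches selected by H\"older tests, and with branches independent of the thresholds, a compactly supported hyperbolic ergodic measure forces robust limit cycles unless some threshold lies in a set of Hausdorff dimension zero. The result holds in every dimension and covers both stable and chaotic regimes.

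Two questions remain open here. The proof gives no way to decide whether a particular threshold is regular. It also does not apply to parameters that change the branches, such as the level of a continuously monitored guard. Treating those would require control of how a hyperbolic trajectory moves with the parameter.

\end{document}
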